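# Tight Conditional Time Bounds for Subgraph Extraction in Planar Road Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A navigation service that supports $k$ cost functions needs a small subgraph containing a near-optimal route for each of them. Existing guarantees for this task compare against the best choice from a given list of routes. We ask how closely one can match the best subgraph of the whole network, with near-optimality kept as a hard constraint. The answer depends on the *spread* $\sigma>1$, the largest ratio between two costs of one edge. For undirected planar networks with one origin-destination pair and polynomially bounded integer costs, we show that an exact solution requires time $n^{\Omega(k\sigma)}$ under the Exponential Time Hypothesis (ETH), and that time $n^{O(k\sigma)}$ suffices. Under Gap-ETH, approximation does not change the order of the exponent: for every fixed integer $r\ge2$ and $0<\varepsilon<1$, and all $k\ge r$, the ratio $r-\varepsilon$ requires time $n^{\Omega_{r,\varepsilon}(k\sigma)}$. In particular, under Gap-ETH and with unrestricted spread, no polynomial-time algorithm improves on the factor $k$ obtained by treating the cost functions separately.

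## 1 INTRODUCTION

Drivers judge routes by travel time, by distance, by fare, and by the kinds of road used. Maintaining a separate routing index for each preference is expensive. The paper *Extracting Small Subgraphs in Road Networks* [1] therefore proposes to keep one small subgraph that holds a feasible route for every pair of terminals and each of $k$ cost functions. Given lists of feasible routes, its greedy algorithm is within a factor $\rho H(k)$ of the best selection from those lists. Here $H(k)$ is the harmonic number, and the curvature $\rho$ measures how much the routes of an optimal selection overlap.

Two improvements suggest themselves. One is to remove $\rho$, since overlap is exactly what makes a subgraph small. The other is to compete with the best subgraph of the network, since the routes that overlap most may be missing from the lists. Road networks give some reason for hope. They are close to planar, and their cost functions are comparable: time and distance, for example, differ only through the speed limit.

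This paper determines how much these two properties help. We use the first feasibility rule suggested in [1], under which a route is feasible if its cost is within a given factor of the optimum, and we allow all such routes. Our lower bounds thus concern route generation and selection together. Selection alone, from explicit lists and for a fixed number of constraints, can be done by exhaustive search.

### 1.1 Our Contributions

The following results hold for undirected planar graphs with one terminal pair and polynomially bounded integer costs. They hold for every fixed tolerance in the feasibility rule, which the algorithm must respect.

- We prove that, under ETH, an exact solution needs time $n^{\Omega(k\sigma)}$, for all $k\ge2$ and $\sigma>1$ with $k\sigma$ large enough.
- We prove that, under Gap-ETH, an $(r-\varepsilon)$-approximation needs time $n^{\Omega(\varepsilon^2k\sigma/r^{10})}$, for $2\le r\le k$. Hence no polynomial-time algorithm achieves a ratio of $O(\log k)$, even when the cost functions agree to within one percent on every edge.
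- We give an exact algorithm with running time $n^{O(k\sigma)}$. It matches the first bound, and it matches the second for fixed $r$ and $\varepsilon$.

For example, take time and distance as the two cost functions, with speeds between $v_{\min}$ and $v_{\max}$. After a change of units the spread is $\sqrt{v_{\max}/v_{\min}}$. Under ETH, the optimal exponent is therefore proportional to the square root of the speed ratio.

### 1.2 Related Work

*Paths under restrictions.* The closest earlier result is due to Khodaverdian, Weitz, Wu and Yosef [2]. When each of $k$ paths is confined to its own edge set, they show that approximating the cheapest union within $k-\varepsilon$ is NP-hard. Kakimura, Madarasi, Matuschke and Varga [3] study the same model and solve it on acyclic digraphs for fixed $k$. Forbidden edges correspond to infinite spread, and the hardness in [2] is for general graphs. We borrow from [2] the idea that consistent choices share an expensive edge. The new task is to enforce such choices in the plane when every path may use every edge at a comparable cost, and to fit $\Omega(k\sigma)$ of them into one network.

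*Lower bounds on exponents.* Encoding variables on crossing lines follows Marx's grid tiling method [4]. Chitnis, Feldmann, Hajiaghayi and Marx [5] used that method for tight bounds on planar directed Steiner problems with many terminals. Creating a gap from random sets of clauses is due to Dinur and Manurangsi [6] and Manurangsi [7]. Our Claim 9 is a variant of their results. We prove it for completeness, using dependent random choice [8].

*Unions of few paths.* Our algorithm relies on a treewidth bound of Chen et al. [9] for graphs covered by quasi-shortest paths, which builds on Campbell et al. [10]. Searching a large graph for a solution of small treewidth follows Feldmann and Marx [11].

## 2 PRELIMINARIES

Let $G=(V,E)$ be an undirected graph on $n$ vertices, with cost functions $c_1,\dots,c_k:E\to\{1,\dots,W\}$. Let $I$ be a set of point-of-interest (POI) pairs and let $\tau\ge0$ be a *tolerance*. The set $P_{ij}$ consists of all paths joining pair $i$ whose $c_j$-cost is at most $1+\tau$ times the minimum.

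**Definition 1 (SubgraphExtraction from cost functions).** *Given $G$, $c_1,\dots,c_k$, $I$ and $\tau$, find a smallest $Q\subseteq E$ that contains a path of every $P_{ij}$. We write $\mathsf{OPT}$ for its size.*

**Definition 2 (Spread).** *The spread of an instance is $\max_{e,j,j'}c_j(e)/c_{j'}(e)$. An instance is $(k,\sigma,\tau)$-basic if $G$ is planar, $|I|=1$, $W\le n^4$, the tolerance is $\tau$, and there are $k$ cost functions of spread at most $\sigma$.*

**The trivial approximation.** The Bellman–Ford recurrence finds a member of $P_{ij}$ with the fewest edges. For one pair, the union of these $k$ paths has at most $k\cdot\mathsf{OPT}$ edges.

**Hypotheses.** Let $F$ be a 3-CNF formula with $\nu$ clauses. By the sparsification lemma [12], ETH states that for some $\beta>0$ no algorithm decides satisfiability in time $O(2^{\beta\nu})$. Gap-ETH [13] states that for some $\beta,\varepsilon_0,\Delta>0$ no such algorithm distinguishes satisfiable formulas from *far* ones, in which every assignment falsifies at least $\varepsilon_0\nu$ clauses. In this second statement each variable occurs in at most $\Delta$ clauses, which is no loss by [14].

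**Conventions.** Algorithms are deterministic. The parameters $k,r,\sigma,\tau,\varepsilon$ are fixed rationals, and $\nu$ is large compared with them. Multiplicative constants in sizes and running times may depend on these parameters. Constants hidden in exponents do not.

## 3 THEORETICAL RESULTS

Our main results are the following lower bounds.

**Theorem 3.** *Assume ETH. There is $\alpha>0$ such that the following holds for all $k\ge2$, $\sigma>1$ and $\tau\ge0$ with $\gamma:=\alpha k\sigma\ge1$. No algorithm solves $(k,\sigma,\tau)$-basic instances in time $O(n^\gamma)$.*

**Theorem 4.** *Assume Gap-ETH. There is $\alpha>0$ such that the following holds for all integers $k\ge r\ge2$ and all $\sigma>1$, $\tau\ge0$ and $0<\varepsilon<1$ with $\gamma:=\alpha\varepsilon^2k\sigma/r^{10}\ge1$. No algorithm approximates $(k,\sigma,\tau)$-basic instances within $r-\varepsilon$ in time $O(n^\gamma)$.*

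**Corollary 5.** *Assume Gap-ETH, and consider planar instances with one POI pair and any fixed tolerance.*

*(a) For fixed $k\ge2$ and $0<\varepsilon<1$ and unrestricted spread, there is no polynomial-time $(k-\varepsilon)$-approximation.*

*(b) For spread at most any fixed $\sigma>1$ and unrestricted $k$, there is no polynomial-time $O(k^c)$-approximation with $0\le c<1/10$.*

*Proof.* For (a), take $r=k$ and let $\sigma$ grow. For (b), take $\varepsilon=1/2$ and $r=O(k^c)$ exceeding the ratio by at least one, and let $k$ grow. In both cases $\gamma\to\infty$. □

In the reduction, each cost function is cheap along its own serpentine course, which crosses the network $\Theta(\sigma)$ times. Consecutive crossings are far enough apart that cutting across never pays. Each crossing picks one of many parallel lanes, and the lane encodes a partial assignment. Where courses meet, they can share a long chain of edges only if their assignments agree.

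### 3.1 The Gate Selection Problem

We first describe the choices without the geometry. Fix $2\le r\le k$. Let $w$ be the largest odd positive integer with $40w\le\sigma$, or $w=1$ if there is none. Put
$$\kappa=\lfloor k/r\rfloor,\qquad N=w\kappa,\qquad p=\lfloor N/r\rfloor,\qquad B=\{p-N+1,\dots,p\}.$$
Since $w\ge\sigma/120$ and $\kappa\ge k/(2r)$,
$$N\ge \frac{k\sigma}{240r}.\tag{1}$$
We assume $N\ge r$. By (1), this follows from $\gamma\ge1$ in both theorems once $\alpha$ is small, where Theorem 3 uses $r=2$.

For $h\in\{0,\dots,r-1\}$ and $b\in B$, the *line* $(h,b)$ is $y=hx+b$. The *junctions* are the points of $\{1,\dots,p\}^2$. Each junction lies on exactly one line of each slope.

Suppose we are given sets of clauses $(S_b)_{b\in B}$ that together cover $F$, and put $\lambda=\max_b|S_b|$. An *answer* for line $(h,b)$ is an assignment to the variables of $S_b$ that satisfies $S_b$. We assume that every line has an answer, since otherwise $F$ is unsatisfiable. Two answers are *compatible* if they agree on their common variables.

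**Definition 6 (GateSelection).** *A gate at a junction is a choice of pairwise compatible answers for a nonempty subset of the lines through it. The gate serves those lines with those answers. A plan chooses an answer for each line and, at each junction on the line, a gate serving the line with that answer. Its price is the number of distinct gates chosen, summed over the junctions. The minimum price is $\mathsf{val}$.*

Clearly $\mathsf{val}\ge p^2$. Equality holds if $F$ is satisfiable, since the restrictions of one satisfying assignment need only one gate per junction.

**Lemma 7.** *Let $r=2$. Partition $F$ into sets $F_0,\dots,F_{p-1}$ of at most $\lceil\nu/p\rceil$ clauses, and let $S_b=F_{b\bmod p}$. If $\mathsf{val}=p^2$, then $F$ is satisfiable.*

*Proof.* In a plan of price $p^2$, lines that share a junction have compatible answers. Let $1\le b<b'\le p$. The line $(1,b'-p)$ meets $(0,b')$ at the junction $(p,b')$ and has the same clause set, so it has the same answer. It also meets $(0,b)$, at the junction $(p+b-b',b)$. Hence the answers of $(0,1),\dots,(0,p)$ are pairwise compatible. Their union satisfies $F$. □

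**Lemma 8.** *Suppose every variable occurs in at most $\Delta$ clauses. In polynomial time one can choose sets $S_b$ with $\lambda\le C_0r^8\nu/(\varepsilon^2N)$ such that $\mathsf{val}\ge(r-\varepsilon/2)p^2$ whenever $F$ is far. The constant $C_0$ depends only on $\varepsilon_0$.*

*Proof.* We use the following claim, proved in Appendix A.

**Claim 9.** *Fix $0<\delta<1$. In polynomial time one can find sets $S_b$ covering $F$, each of size at most $C_1\nu/(\delta^2N)$ with $C_1=C_1(\varepsilon_0)$, that have the following property. If $F$ is far, and $f,f'$ each choose an answer for every $b\in B$, then $f(b)$ and $f'(b')$ are compatible for fewer than $\delta N^2$ pairs $(b,b')$.*

Take $\delta=\varepsilon/(4r^4)$ and consider any plan. A gate chosen by $u$ lines accounts for at least $u-1$ compatible pairs. So the price at a junction is at least $r$ minus the number of compatible pairs of lines there. Two lines share at most one junction, and $N\le2rp$. Applying the claim to each pair of slopes gives
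$$\mathsf{val}\ge rp^2-\binom r2\delta N^2\ge rp^2-2r^4\delta p^2=(r-\varepsilon/2)p^2.\qquad\square$$

### 3.2 The Planar Construction

The next lemma is the core of both lower bounds.

**Lemma 10.** *Fix an integer $Z\ge2$. From the sets $S_b$ one can construct, in time $\mathrm{poly}(\nu)2^{O(r\lambda)}$, an integer $M$ and a $(k,\sigma,\tau)$-basic instance with $n=O(2^{18r\lambda})$ such that*
$$\mathsf{val}\le \mathsf{OPT}/M\le\mathsf{val}+1/Z.$$

We turn each line into a *track*, join the tracks into *courses*, and then define the costs. Set
$$q=2^{3\lambda},\quad R=(q+1)^r,\quad J=4qR,\quad U=100RJ,\quad D=\kappa U,\quad X=2rU(p+1).$$
Since $N\le r(p+1)\le2N$,
$$2w\le X/D\le4w.\tag{2}$$
Number the answers of each line by distinct integers in $[0,q)$, and the gates of each junction by distinct integers in $[0,R)$.

**The lattice.** The vertices are the integer points $(\xi,\eta)$ with $\xi+\eta$ even. Edges join points that differ by $(1,\pm1)$. This is a rotated square grid, and a path from $u$ to $v$ in it has at least $\|u-v\|_\infty$ edges.

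Draw line $(h,b)$ as the segment
$$\eta=\mu\xi+Ub,\qquad 0\le\xi\le X,\qquad\text{where } \mu=h/(2r)<1/2.$$
Junction $(x,y)$ then sits at $(\xi_0,\eta_0)=(2rUx,Uy)$. Its *window* is the interval $[\xi_0,\xi_0+RJ]$. The *toll edge* of its gate $g$ joins $(\xi_0+gJ,\eta_0)$ to $(\xi_0+gJ+1,\eta_0+1)$.

**Tracks.** A track is a bundle of parallel rails that shifts up and down so as to bring the right rail onto each toll edge. Fix a line. For each gate $g$ at a junction on it, put $i_g=aR+g$. Here $a$ is the answer with which $g$ serves the line, or $a=0$ if $g$ does not serve it.

Mark the two ends of the drawn line. For each such gate, also mark the two ends of its toll edge shifted down by $2i_g$. All marks are lattice points within vertical distance $RJ/2+2qR\le RJ$ of the line.

The chord between consecutive marks has slope in $[-1,1]$. This is clear for the two marks of one gate. Between two gates of one window, the run is at least $J-1$ and the height changes by at most $2qR$. In the remaining cases the run is at least $3U$, and the height changes by at most half the run plus $2RJ$.

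Let $\psi(\xi)$ be the largest integer with the parity of $\xi$ that is not above this polygonal line. The points $(\xi,\psi(\xi))$ form a lattice path through all marks. For $0\le i<qR$, *rail* $i$ is this path shifted up by $2i$. The rails are vertex-disjoint and stay within vertical distance $2RJ=U/50$ of the line. The toll edge of $g$ lies on rail $i_g$. *Lane* $a$ consists of rails $aR,\dots,aR+R-1$.

Considering only the windows of junctions on this line, call the following edges *admissible*:

1. within a window, the edges of the rails $i_g$ for the gates $g$ of that junction that serve the line;
2. between two consecutive windows, all lattice edges with both ends in one lane;
3. elsewhere, all lattice edges with both ends on rails.

A *traversal* is a $\xi$-monotone path of admissible edges between the ends of the drawn line. The *track* is the union of all traversals.

**Lemma 11.** *A traversal contains exactly one toll edge at each junction on its line, and no other toll edge. The corresponding gates all serve the line with the same answer. Conversely, every such choice of gates arises from a traversal.*

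*Proof.* Within a window, a traversal stays on one rail $i_g$. The numbers $i_g$ are distinct modulo $R$, so it contains the toll edge of $g$ and no other toll edge of that junction. By rule 2 it keeps its lane between windows, so the answers coincide. A junction off the line is at vertical distance at least $U$ from it. Its toll edges are therefore at vertical distance at least $U-RJ/2-1>U/50$, beyond the reach of the rails.

For the converse, consider an interval into which the windows cut $[0,X]$. Its length $\Lambda$ is at least $3U$, and $\psi$ changes by at most $\Lambda/2+U/25$ across it. So $\psi$ makes at least $U/2\ge qR$ steps up and at least $qR$ steps down there. Stepping down when $\psi$ steps up moves a path from rail $i$ to rail $i-1$. Stepping up when $\psi$ steps down moves it to rail $i+1$. A path can thus pass from any rail to any other, using only the rails between them. This connects the chosen rails to one another and to the two ends. □

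**Courses.** Group the lines by their slope and by $b\bmod\kappa$. This gives $r\kappa\le k$ groups of $w$ lines. Fix a group, with offsets $b_0+\ell\kappa$ for $0\le\ell<w$, and call its tracks $T_0,\dots,T_{w-1}$.

For $-1\le\ell<w$, the *connector* $K_\ell$ starts on $\eta=\mu\xi+Ub_0+\ell D$, at $\xi=X$ if $\ell$ is even and at $\xi=0$ if $\ell$ is odd. It climbs $D/2$ steps away from the strip $0\le\xi\le X$ and then climbs $D/2$ steps back. Keep only the second half of $K_{-1}$ and the first half of $K_{w-1}$. The *course* is the union of the *pieces*
$$K_{-1},\,T_0,\,K_0,\,T_1,\,\dots,\,T_{w-1},\,K_{w-1}.$$
Consecutive pieces share one endpoint, and the pieces are otherwise disjoint. The course starts on $\xi=-D/2$ and, as $w$ is odd, ends on $\xi=X+D/2$.

Define a potential on the course by
$$\phi=\ell(X+D)+\begin{cases}\xi&\text{on }T_\ell,\ \ell\text{ even},\\ X-\xi&\text{on }T_\ell,\ \ell\text{ odd},\\ X+i&\text{after step }i\text{ of the full connector }K_\ell.\end{cases}$$
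It changes by exactly one along each course edge, and by $\Phi=w(X+D)$ from start to end. The next claim, proved in Appendix A, is where the spread limits the number of tracks.

**Claim 12.** *Distinct vertices $u,v$ of a course satisfy $|\phi(u)-\phi(v)|<\sigma\|u-v\|_\infty$.*

**Costs.** Keep the part of the lattice in a box with $-D/2\le\xi\le X+D/2$ and height $O(U)$ that contains all courses. Give its edges length 1. Join a new vertex $s$ on the left to the starting points of the courses, and a new vertex $t$ on the right to their ends. Give these new edges length $L=\lfloor\Phi/(\sigma-1)\rfloor+1$. The resulting graph $G_0$ is planar, with $s$ and $t$ on the outer face.

Each course defines a cost function. Its own edges, including its two edges to $s$ and $t$, cost their length. Every other edge costs $\sigma$ times its length. If $r\kappa<k$, repeat one function until there are $k$. The spread is at most $\sigma$.

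**Lemma 13.** *For the cost function of a course, the $s$–$t$ distance is $2L+\Phi$. The optimal paths are exactly those formed by its two end edges, its connectors, and one traversal of each of its tracks.*

*Proof.* These paths cost $2L+\Phi$. A path using any other edge at $s$ or $t$ costs at least $(1+\sigma)L>2L+\Phi$.

Now take a lattice path from the start of the course to its end. Split it into course edges and maximal runs of other edges. A course edge costs 1 and changes $\phi$ by 1. A run joins distinct course vertices $u,v$ and costs at least $\sigma\|u-v\|_\infty$, which exceeds $|\phi(u)-\phi(v)|$ by Claim 12. The cost is therefore at least $\Phi$, with equality only if the path stays on the course and increases $\phi$ at every step. These are the paths described. □

*Proof of Lemma 10.* Let $e_0=O(U^2)$ be the number of edges of $G_0$, and put $M=Ze_0$. Subdivide each toll edge into $M$ edges, dividing its costs equally among them.

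First take tolerance zero. By Lemmas 11 and 13, a choice of one optimal path per course yields a plan whose gates are the toll edges used, and every plan arises in this way. A repeated cost function can reuse the path of its original. Hence
$$M\cdot\mathsf{val}\le\mathsf{OPT}\le M\cdot\mathsf{val}+e_0.$$

For $\tau>0$, add an $s$–$t$ path in the outer face with one more edge than the entire current graph. Give it total cost $(2L+\Phi)/(1+\tau)$ under every function, divided equally among its edges. The feasibility threshold is now $2L+\Phi$, so the feasible paths are the new path and the formerly optimal ones. The new path is too large to be in an optimal solution, and $\mathsf{OPT}$ is unchanged.

There are at most $p^2R$ toll edges, so $n=O(RU^2)=O(R^6)=O(2^{18r\lambda})$. Clearing denominators multiplies the costs by $O(n^2)$. Since $L=O(n)$, the costs become integers of size $O(n^3)$, which is at most $n^4$ for large $\nu$. □

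### 3.3 Proofs of the Lower Bounds

*Proof of Theorem 3.* Apply Lemma 10 with $r=Z=2$ to the sets of Lemma 7. An exact algorithm reveals $\mathsf{val}=\lfloor\mathsf{OPT}/M\rfloor$, and hence whether $F$ is satisfiable. By (1), $\lambda$ is at most an absolute constant times $\nu/(k\sigma)$. As $\gamma\ge1$, the total time is $\mathrm{poly}(\nu)2^{O(\lambda\gamma)}=2^{O(\alpha\nu)}$. For small $\alpha$ this contradicts ETH. □

*Proof of Theorem 4.* Apply Lemma 10 with $Z=\lceil2r/\varepsilon\rceil$ to the sets of Lemma 8. If $F$ is far, every solution has at least $(r-\varepsilon/2)p^2M$ edges. If $F$ is satisfiable, an $(r-\varepsilon)$-approximation has at most
$$(r-\varepsilon)(p^2+1/Z)M<(r-\varepsilon/2)p^2M$$
edges. The algorithm therefore distinguishes the two cases. By (1), $r\lambda\le240C_0r^{10}\nu/(\varepsilon^2k\sigma)$. The total time is $\mathrm{poly}(\nu)2^{O(r\lambda\gamma)}=2^{O(\alpha\nu)}$, which for small $\alpha$ contradicts Gap-ETH. □

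### 3.4 A Matching Algorithm

We now allow several POI pairs. Call each of the $m=k|I|$ combinations $d=(i,j)$ a *demand*, and write $c_d$ for its cost function.

**Theorem 14.** *For fixed $m$ and $\sigma$, instances of spread at most $\sigma$ can be solved exactly in time $n^{O(m\sigma)}W^{O(m)}$ on planar graphs, and in time $n^{O(m^2\sigma^2)}W^{O(m)}$ on all undirected graphs.*

A path in an unweighted graph is *$\sigma$-quasi-shortest* if each of its subpaths is at most $\sigma$ times as long as the distance between its ends.

**Theorem 15 ([9, Theorem 5 and Corollary 8], using [10]).** *A graph whose vertices are covered by $m$ $\sigma$-quasi-shortest paths has treewidth $O(m^2\sigma^2)$. If it is planar, its treewidth is $O(m\sigma)$. The implied constants are absolute.*

**Lemma 16.** *Every optimal solution $Q$ satisfies these treewidth bounds, whatever the tolerance.*

*Proof.* For each demand $d$, let $P_d$ be a $c_d$-shortest path between its terminals *within $Q$*. These paths are feasible, so their union is $Q$. Subdivide each edge $e$ of $Q$ into $\min_jc_j(e)$ edges, dividing its costs equally. Every cost now lies in $[1,\sigma]$. A subpath of $P_d$ from $u$ to $v$ has no more edges than its $c_d$-cost. That cost is at most $\sigma$ times the number of edges of any $u$–$v$ path in the subdivided graph. So Theorem 15 applies to this graph, of which $Q$ is a minor. □

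Let $\omega$ be the applicable treewidth bound plus $2m+1$. A *state* gives each demand $d$ a set $A_d$ of vertex pairs and an integer budget $\beta_d\in[0,nW]$, with at most $\omega$ vertices occurring in all pairs together. An edge set *realizes* the state if, for each $d$, its $c_d$-distances between the pairs of $A_d$ sum to at most $\beta_d$.

A state $(A,\beta)$ *follows from* $(A',\beta')$ and $(A'',\beta'')$ if two conditions hold for each $d$. First, $\beta_d\ge\beta'_d+\beta''_d$. Second, the pairs of $A_d$ can be joined by edge-disjoint paths in the multigraph $A'_d\uplus A''_d$. The union of sets realizing the latter two states then realizes the first.

In the *goal* state, $A_d$ consists of the terminal pair of $d$, and $\beta_d$ is its feasibility threshold, rounded down and capped at $nW$.

---
**Algorithm 1:** MergeStates

1. Let $\mathcal S_1$ be the states realized by one edge. Store such an edge with each.
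2. For $h=2,\dots,|E|$, let $\mathcal S_h$ be the states that follow from a state of $\mathcal S_{h'}$ and a state of $\mathcal S_{h-h'}$, for some $1\le h'<h$. Store with each the union of the two stored sets.
3. Return the set stored with the goal state in the first $\mathcal S_h$ that contains it.
---

*Proof of Theorem 14.* A set stored in $\mathcal S_h$ realizes its state and has at most $h$ edges. It remains to show that the goal state lies in $\mathcal S_{|Q|}$ for an optimal $Q$.

Branchwidth is at most treewidth plus one [15]. By Lemma 16, we can therefore split $Q$ recursively in two, down to single edges, so that each part $Y$ shares at most $\omega-2m$ vertices with $Q\setminus Y$. For a part $Y$, let $A_d$ be the endpoint pairs of the maximal subpaths of $P_d$ in $Y$, and let $\beta_d=c_d(P_d\cap Y)$. Every endpoint is a shared vertex or a terminal, so this is a state. It is realized by $Y$ when $|Y|=1$, and otherwise it follows from the states of the two halves of $Y$. By induction it lies in $\mathcal S_{|Y|}$. Raising budgets preserves membership, so the goal state lies in $\mathcal S_{|Q|}$.

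There are $O(n^\omega(nW)^m)$ states, and the running time is polynomial in this number. □

## 4 CONCLUSION

For planar networks with one terminal pair and polynomially bounded costs, the exponent of subgraph extraction is $\Theta(k\sigma)$ under ETH. Under Gap-ETH, the same holds for every fixed approximation ratio, once $k$ exceeds that ratio. A greedy guarantee can thus be improved all the way to an exact solution when there are few cost functions and they are similar. With many cost functions, even nearly identical ones, a polynomial-time logarithmic guarantee would refute Gap-ETH.

Three questions remain open. Our instances depend on the feasibility threshold being respected exactly, so they do not rule out faster algorithms that may exceed it slightly. They use $k$ separately designed cost functions, and the exponent may be smaller when all are combinations of time and distance. Finally, solving $r$ groups of cost functions separately gives an $r$-approximation in time $n^{O(k\sigma/r)}$, which leaves a polynomial gap in $r$ to Theorem 4.

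## A MISSING PROOFS FROM SECTIONS 3.1 AND 3.2

*Proof of Claim 9.* Put
$$\theta=\varepsilon_0/20,\qquad\zeta=\theta\delta^2/2,\qquad C=\lceil\ln(1/\theta)/\zeta\rceil.$$
We give each clause $c$ two sequences $\pi(c),\pi'(c)\in B^C$, and put $c$ in $S_b$ if $b$ occurs in either.

For each variable $x$, fix a clause $c_x$ containing it. A *link* is a pair $(c,x)$ with $x$ in $c$ and $c\ne c_x$. There are at most $3\nu$ links. The *type* of a clause $c$ is $(\pi(c),\pi'(c))$, and the type of a link $(c,x)$ is $(\pi(c),\pi'(c),\pi(c_x))$.

If the sequences are independent and uniform, every clause and link has a uniform type. The number of clauses or links of a given type is a sum of $O(\nu)$ indicators, each independent of all but $O(\Delta)$ others. Its variance is therefore $O(\nu)$. The number of types is constant, so the sum of squared deviations of all these counts has expectation $O(\nu)$.

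Each term in the expansion of this sum depends on at most four clauses. The method of conditional expectations thus finds, in polynomial time, sequences for which every count is within $O(\sqrt\nu)$ of its mean. In particular, $|S_b|\le2C\nu/N+O(\sqrt\nu)\le3C\nu/N$, as required.

Suppose that $f,f'$ have at least $\delta N^2$ compatible pairs $(b,b')$. View these pairs as the edges of a bipartite graph. Call an ordered pair of left vertices, possibly equal, *poor* if it has fewer than $\zeta N$ common neighbors. Let $A$ be the neighborhood of a uniformly random right vertex, and let $Y$ be the number of poor pairs in $A^2$. Then $\mathbb E|A|^2\ge\delta^2N^2$ and $\mathbb EY\le\zeta N^2$, so
$$\mathbb E\big[|A|^2-Y/\theta\big]\ge\delta^2N^2/2.$$
We can therefore fix $A$ with $|A|\ge\delta N/2$ and $Y\le\theta|A|^2$.

Let $b(c)$ be the first entry of $\pi(c)$ that lies in $A$, and call $c$ *bad* if there is none. Call a link $(c,x)$ *good* if $b(c)$ and $b(c_x)$ both exist and have a common neighbor $b'$ in $\pi'(c)$. Otherwise the link is bad. Give each variable $x$ its value in $f(b(c_x))$, or any value if $c_x$ is bad.

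For a good link we have $c\in S_{b'}$, so $f'(b')$ assigns a value to $x$. By compatibility, $f(b(c))$ and $f(b(c_x))$ both give $x$ that value. Hence, if neither $c$ nor any link $(c,x)$ is bad, our assignment agrees with $f(b(c))$ on the variables of $c$ and satisfies $c$.

Badness depends only on the type. A uniform clause type is bad with probability at most $(1-\delta/2)^C\le\theta$. For a uniform link type, $(b(c),b(c_x))$ is uniform in $A^2$ given that both exist, and it is independent of $\pi'(c)$. The link is thus bad with probability at most $2\theta+\theta+(1-\zeta)^C\le4\theta$. Our assignment therefore falsifies at most
$$\theta\nu+12\theta\nu+O(\sqrt\nu)<\varepsilon_0\nu$$
clauses, so $F$ is not far. □

*Proof of Claim 12.* Write $d=\|u-v\|_\infty>0$. If $w=1$, then $\phi=\xi$ on the whole course, and $\sigma>1$ suffices. Otherwise $\sigma\ge40w$, and we show that $|\phi(u)-\phi(v)|\le38wd$.

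*Same piece.* Up to sign and an additive constant, $\phi$ equals $\xi$ on a track and $\eta$ on a connector. The difference is at most $d$.

*Consecutive pieces.* Let $u$ be on the track, $v$ on the connector, and $o$ their common endpoint. The vertical line through $o$ separates the two pieces, so $|\phi(u)-\phi(o)|=|\xi_u-\xi_o|\le d$. Since $u$ lies on a traversal, $|\eta_u-\eta_o|\le|\xi_u-\xi_o|\le d$. Hence $|\phi(v)-\phi(o)|=|\eta_v-\eta_o|\le2d$, and the difference is at most $3d$.

*All other cases.* Define $z=(\eta-\mu\xi-Ub_0)/D$. Since $\mu<1/2$, we have $|z(u)-z(v)|\le3d/(2D)$. On $T_\ell$ we have $|z-\ell|\le1/50$. Along the full connector $K_\ell$, the value of $z$ increases from $\ell$ to $\ell+1$.

If $u$ and $v$ lie on $K_\ell$ and $K_{\ell+1}$, they are on opposite sides of the strip, and $d\ge X\ge D$. For any other nonconsecutive pieces, $|z(u)-z(v)|\ge3/4$. In both cases $d\ge D/2$.

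On $T_\ell$ and $K_\ell$ we have $\phi/(X+D)\in[\ell,\ell+1]$, so $|\phi/(X+D)-z|\le3/2$ on the whole course. By (2),
$$|\phi(u)-\phi(v)|\le(X+D)\big(|z(u)-z(v)|+3\big)\le\frac{X+D}{D}\Big(\frac32+6\Big)d\le38wd.\qquad\square$$
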